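# When Sparse Controllers Attain the Centralized $\mathcal H_\infty$ Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-constrained controller design is non-convex without Quadratic Invariance (QI), and convex restrictions such as Sparsity Invariance (SI) then give no certificate of global optimality. We show that for the $\mathcal H_\infty$ norm a sparse controller can attain the centralized optimum exactly, even for dense plants without symmetry. For a plant with $m$ actuators and $p$ sensors we prove three results. 1) Suppose that a centralized optimal controller is stable and that the largest singular value of its closed loop is flat and separated from the others. If certain explicit localization and conditioning parameters are bounded and the orders are polynomial in $m+p$, its dense part can be replaced by $O((m+p)\log^2(m+p))$ random links at no cost. 2) For robust stabilization with one real unstable pole, a pattern can be lossless only if it carries a transport plan between the controllability and observability profiles of that pole. This max-flow condition is sufficient for first-order plants, and its strict form is sufficient when the stable part is small. 3) A pattern that uses every actuator and sensor is lossless on an open set of nondegenerate $\mathcal H_\infty$ problems if and only if its bipartite graph is connected.

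## 1 Introduction

In power grids, vehicle formations and other large networks, an actuator can usually read only a few of the available measurements. The designer then needs to know how much performance the missing links cost, and whether a given sparse controller is the best one.

Both questions have convex answers when the sparsity pattern is quadratically invariant with respect to the plant [1], and QI is also necessary for convexity in the Youla parameter [2]. However, if every input affects every output, the only QI pattern that uses all actuators and sensors is the full one.

### 1.1 Previous work on optimality without QI

One can restrict the design to a QI subset of the pattern, and obtain a lower bound from a QI superset [3]. Furieri, Zheng, Papachristodoulou and Kamgarpour [4] introduced the larger class of SI restrictions. In their Example 3, SI finds the global optimum of a non-QI problem. Optimality is known there only because the centralized optimal controller happens to be sparse, and their Remark 5 leaves certificates for non-QI problems open.

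For regular $\mathcal H_2$ problems such examples are exceptional, since the centralized optimal controller is unique. For the $\mathcal H_\infty$ norm, closed-form optimal controllers are known for special plants, such as those with a symmetric Hurwitz state matrix, and they inherit the sparsity of the plant [5], [6]. For wider classes, spatial decay [7], [8] and spectral sparsification [9] give approximate guarantees. Global optimality has also been obtained for some finite-horizon non-QI problems through uniqueness of stationary points [10].

### 1.2 Contributions

We ask when the coincidence observed in [4] persists, and how few links it needs. An $\mathcal H_\infty$-optimal controller is determined only in its worst-case input and output directions, and the conditions on these directions are *linear in the controller*. They can therefore be combined with any sparsity constraint. This leads to three theorems.

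- Theorem 1 replaces the stable dense part of an optimal controller by a random sparse matrix, with no loss, provided that the closed loop has slack outside a few directions. The number of links is nearly linear in $m+p$ when the parameters in (4) and the inverse tolerance are bounded and the orders are polynomial.
- Theorem 2 treats prescribed patterns in robust stabilization with one real unstable pole. It gives a max-flow condition that is always necessary and, in strict form, sufficient when the stable part is small.
- Theorem 3 shows that, among nondegenerate $\mathcal H_\infty$ problems, connectivity decides whether a pattern without zero rows or columns can be lossless on an open set of plants.

In each positive case the centralized optimal value certifies global optimality, and QI plays no role.

The directional structure of optimal $\mathcal H_\infty$ solutions is classical [11], [12]. The proof of Theorem 1 adapts the golfing scheme [13] and the sampling rule of [14] from matrix completion. Here they must work at all frequencies at once and return an exact, stable, rational solution. Sparsifiers of constant matrices that preserve top singular vectors appear in [15]. The constant-matrix fact behind Theorem 2 is a case of the interpolation results of Lance and Hopenwasser [16].

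Section 2 states the problem. Section 3 treats sparsification and Section 4 prescribed patterns. Section 5 gives examples, and the longer proofs are in the Appendix.

## 2 Background and Problem Statement

### 2.1 Notation and sparsity structures

Transfer matrices are real, rational and proper, and *stable* means in $\mathcal{RH}_\infty$. We write $\|\cdot\|$ for the spectral norm of a constant matrix and the $\mathcal H_\infty$ norm of a stable one. On the imaginary axis, $F^\sim(j\omega)=F(j\omega)^*$. The spaces $L_2=H_2\oplus H_2^\perp$ consist of transforms of real signals.

A *pattern* is a matrix $S\in\{0,1\}^{m\times p}$. We identify it with a bipartite graph on $N=m+p$ vertices, whose edges we call *links*. For a set $I$ of actuators, $S(I)$ is the set of sensors linked to $I$. The space $\mathrm{Sparse}(S)$ consists of the transfer matrices supported on $S$.

### 2.2 Problem statement

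Consider the plant
$$\dot\xi=A\xi+Bu+H_xw,\qquad y=C_y\xi+H_yw,\qquad z=C_z\xi+D_zu+H_zw,$$
where $u,y,z,w$ have dimensions $m,p,q,r$, and $(A,B,C_y)$ is stabilizable and detectable. Write $z=P_{11}w+P_{12}u$ and $y=P_{21}w+Gu$, with $P_{12},P_{21}\ne0$. The feedback $u=Ky$ gives the closed loop
$$f(K)=P_{11}+P_{12}K(I-GK)^{-1}P_{21}.$$
We study
$$\gamma_S=\inf\{\|f(K)\|:\ K\text{ is internally stabilizing},\ K\in\mathrm{Sparse}(S)\}.$$
Let $\gamma_\star$ be the value for the full pattern, and assume $\gamma_\star>0$. The pattern $S$ is *lossless* if $\gamma_S=\gamma_\star$. A controller is *optimal* if it is stabilizing and $\|f(K)\|=\gamma_\star$. An optimal controller in $\mathrm{Sparse}(S)$ solves the constrained problem globally.

### 2.3 Two descriptions of closed loops

For a stabilizing $K_0$, the maps
$$T_1=f(K_0),\quad T_2=P_{12}(I-K_0G)^{-1},\quad T_3=(I-GK_0)^{-1}P_{21},\quad T_4=(I-GK_0)^{-1}G$$
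are stable. If $\Delta$ is stable and $\|\Delta\|\|T_4\|<1$, then $K_0+\Delta$ is stabilizing and
$$f(K_0+\Delta)=T_1+T_2QT_3,\qquad Q=\Delta(I-T_4\Delta)^{-1}.\tag{1}$$
If $K_0$ is itself stable, the closed loop of every stabilizing controller has the form $T_1+T_2QT_3$ with $Q$ stable [17].

*Robust stabilization* is the case $f(K)=K(I-GK)^{-1}$, with $G$ free of imaginary poles. Here $1/\gamma_\star$ is the largest radius of additive uncertainty that feedback can tolerate [18]. A controller is stabilizing exactly when $Q=f(K)$ belongs to
$$\mathcal Q(G)=\{Q:\ Q,\ GQ,\ QG,\ G+GQG\text{ are stable}\},$$
and then $K=Q(I+GQ)^{-1}$. Adding a stable matrix to $G$ does not change $\mathcal Q(G)$.

## 3 Lossless Sparsification

### 3.1 Bottlenecks

**Definition 1 (Bottleneck).** Let $K_\star$ be optimal. A pair of stable idempotent matrices $\Pi_u$ and $\Pi_y$, of sizes $m$ and $p$, is a *bottleneck of $K_\star$ with tolerance $\varepsilon>0$* if $K_\star+\Delta$ is optimal for every stable $\Delta$ with
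$$\Pi_u\Delta=0,\qquad \Delta\Pi_y=0,\qquad\|\Delta\|\le\varepsilon.\tag{2}$$

Together with $K_\star+\Delta\in\mathrm{Sparse}(S)$, the conditions (2) form a convex restriction, all of whose feasible points are globally optimal. SI imposes an equation $KX=Y$ with a square structured factor $X$. In (2) the factor has low rank and no prescribed pattern, and there is a second equation on the left.

**Lemma 1.** Let $K_\star$ be optimal, with closed-loop maps $T_1,\dots,T_4$. For $\eta\in(0,1]$ put
$$\varepsilon=\frac{\eta\gamma_\star}{\|T_2\|\|T_3\|+\eta\gamma_\star\|T_4\|}.\tag{3}$$

1. Let $\Pi_u,\Pi_y$ be stable idempotents. Suppose that at almost every frequency there are subspaces $\mathcal W\subseteq\mathbb C^r$ and $\mathcal Z\subseteq\mathbb C^q$ with
$$T_1\mathcal W\subseteq\mathcal Z,\qquad T_1\mathcal W^\perp\subseteq\mathcal Z^\perp,\qquad \|T_1|_{\mathcal W^\perp}\|\le(1-\eta)\gamma_\star,$$
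such that $\Pi_yT_3w=T_3w$ for $w\in\mathcal W$ and $z^*T_2\Pi_u=z^*T_2$ for $z\in\mathcal Z$. Then $(\Pi_u,\Pi_y)$ is a bottleneck with tolerance $\varepsilon$.
2. Such idempotents, of rank at most $k$, exist if at every frequency $k$ singular values of $T_1$ equal $\gamma_\star$ and the others are at most $(1-\eta)\gamma_\star$.

*Proof.* Let $\Delta$ satisfy (2). Since $\varepsilon\|T_4\|<1$, formula (1) applies. The perturbation
$$E=T_2\Delta(I-T_4\Delta)^{-1}T_3=T_2(I-\Delta T_4)^{-1}\Delta T_3$$
has norm at most $\eta\gamma_\star$. It vanishes on $\mathcal W$ and its range lies in $\mathcal Z^\perp$. Thus $T_1+E$ is block diagonal, and both blocks have norm at most $\gamma_\star$.

For the second claim, let the columns of $W$ be a rational basis of $\ker(\gamma_\star^2I-T_1^\sim T_1)$. Take $\mathcal W=\operatorname{im}W$ and $\mathcal Z=T_1\mathcal W$. The stable vectors in the rational column space of $T_3W$ form a submodule of $\mathcal{RH}_\infty^p$ with torsion-free quotient. Since $\mathcal{RH}_\infty$ is a principal ideal domain, this submodule is the image of a stable idempotent $\Pi_y$. The row space of $(T_1W)^\sim T_2$ gives $\Pi_u$ in the same way. ∎

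### 3.2 How many links are needed

Fix a bottleneck of $K_\star$, a pattern $S_0$ (possibly empty), and a stable $L$ with $K_\star-L\in\mathrm{Sparse}(S_0)$. Thus $L$ is the dense part that we wish to remove. Choose positive weights with
$$\alpha_i\ge\max\{\|\Pi_ue_i\|^2,\|e_i^{\mathsf T}\Pi_u\|^2\},\qquad \beta_j\ge\max\{\|\Pi_ye_j\|^2,\|e_j^{\mathsf T}\Pi_y\|^2\}$$
and total sum at least one. Put
$$\Lambda=\sum_i\alpha_i+\sum_j\beta_j,\qquad \ell=\max_{i,j}\frac{\|L_{ij}\|}{\sqrt{\alpha_i\beta_j}},\qquad \chi=\|I-\Pi_u\|\,\|I-\Pi_y\|.\tag{4}$$
Let $\nu$ be the degree of a common Hurwitz denominator of $L$, $\Pi_u$ and $\Pi_y$. For constant orthogonal projections of rank $k$, for instance, one can take $\Lambda=2k+1$, and $\chi\le1$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $K_\star$ be an optimal controller that has a bottleneck with tolerance $\varepsilon$, and let $S_0$, the stable matrix $L$ and the weights be as above. Let $\delta\in(0,1)$ and
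$$d\ge C_0\Big(1+\frac{\chi^2\Lambda\ell^2}{\varepsilon^2}\Big)\log N\,\log\frac{N(\nu+1)}{\delta}.$$
Form $S$ by adding each link $(i,j)$ to $S_0$ independently, with probability $\min\{1,d(\alpha_i+\beta_j)\}$. Then, with probability at least $1-\delta$, $\mathrm{Sparse}(S)$ contains an optimal controller. The expected number of added links is at most $d\Lambda N$.

The proof, in Appendix A.1, constructs the controller from one linear system over $\mathcal{RH}_\infty$. With $\delta=1/2$, Markov's inequality shows that some pattern with at most $3d\Lambda N$ added links succeeds. We give three applications. The first turns spatial decay into exact optimality.

**Corollary 1 (Spatial decay).** Let $K_\star$ be stable and optimal, with a bottleneck of tolerance $\varepsilon$ and weights at least $1/N$. Suppose that $\|(K_\star)_{ij}\|\le Me^{-\operatorname{dist}(i,j)/\varrho}$. Then some optimal controller uses only links of length at most
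$$R=\varrho\log\big(1+NM\chi\sqrt\Lambda/\varepsilon\big)$$
and $O(\Lambda N\log N\log(N(\nu+1)))$ further links.

*Proof.* Let $L$ collect the entries at distance greater than $R$. Then $\ell\le NMe^{-R/\varrho}$, so $\chi^2\Lambda\ell^2\le\varepsilon^2$. ∎

In the next two cases the bottleneck can be written down directly.

**Corollary 2 (Few states).** Let $\dot\xi=A\xi+Bu+Hw_1$, $y=C_y\xi+w_2$ and $z=(C_1\xi,u)$, where $B$ and $C_y$ have rank at most $k$. Let the columns of $\hat B$ and $\hat C$ be orthonormal bases of $\operatorname{im}B^{\mathsf T}$ and $\operatorname{im}C_y$. Suppose that the compressed problem, with $B\hat B$ and $\hat C^{\mathsf T}C_y$ in place of $B$ and $C_y$, has a stable optimal controller $\kappa$ of order $\nu$. Then the original problem has an optimal controller with
$$O\Big(k\big(1+k\|\kappa\|^2/\gamma_\star^2\big)\,N\log N\,\log(N(\nu+1))\Big)\ \text{links.}$$

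*Proof.* If $K$ is stabilizing, then $\hat B^{\mathsf T}K\hat C$ stabilizes the compressed plant, and its closed loop is a compression of $f(K)$. Hence $K_\star=\hat B\kappa\hat C^{\mathsf T}$ is optimal. If $\Delta$ is stable, $\hat B^{\mathsf T}\Delta=0$ and $\Delta\hat C=0$, then $K_\star+\Delta$ is stabilizing, and its closed loop is the orthogonal sum of $f(K_\star)$ and $\Delta$. So $(\hat B\hat B^{\mathsf T},\hat C\hat C^{\mathsf T})$ is a bottleneck with tolerance $\gamma_\star$.

Take $L=K_\star$, $\alpha_i=\|e_i^{\mathsf T}\hat B\|^2+1/N$ and $\beta_j=\|e_j^{\mathsf T}\hat C\|^2+1/N$. Then $\Lambda\le2k+1$, $\ell\le\|\kappa\|$ and $\chi\le1$. ∎

**Corollary 3 (Few unstable modes).** Consider robust stabilization of $G=\hat Cg_u\hat B^{\mathsf T}+G_s$, where $m=p\ge2$, $G_s$ is stable, and $\hat B,\hat C$ have orthonormal columns. Suppose that $g=\hat C^{\mathsf T}G\hat B$ has a stable optimal controller $\kappa$. Then $K_\star=\hat B\kappa\hat C^{\mathsf T}$ is optimal. Suppose further that, for a constant $c_1$,

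- the rows of $\hat B$ and $\hat C$ have norm at most $c_1/\sqrt m$;
- the matrix with entries $\|(G_s)_{ji}\|$ has row and column sums at most $c_1$;
- $\|\kappa\|$, $1/\gamma_\star$ and the closed-loop norms $\|T_2\|,\|T_3\|,\|T_4\|$ of $K_\star$ are at most $c_1$;
- $G$ and $\kappa$ have order at most $m^{c_1}$.

Then there is $c_2$, depending only on $c_1$, such that a pattern with independent links of probability $\min\{1,c_2\log^2m/m\}$ contains an optimal controller with probability at least $1-1/m$.

*Proof.* We have $\mathcal Q(G)=\mathcal Q(\hat Cg_u\hat B^{\mathsf T})$ and $\mathcal Q(g)=\mathcal Q(g_u)$. The maps $Q\mapsto\hat B^{\mathsf T}Q\hat C$ and $Q_0\mapsto\hat BQ_0\hat C^{\mathsf T}$ send these sets into each other and do not increase the norm. So $K_\star$ is optimal, with $T_1=\hat BQ_0\hat C^{\mathsf T}$ and $Q_0=\kappa(I-g\kappa)^{-1}$. Define the stable matrices
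$$Y=\hat C+(I-\hat C\hat C^{\mathsf T})G_s\hat B\kappa,\qquad Z=\hat B^{\mathsf T}+\kappa\hat C^{\mathsf T}G_s(I-\hat B\hat B^{\mathsf T}).$$
Since $\hat C^{\mathsf T}Y=I$ and $Z\hat B=I$, the matrices $\Pi_y=Y\hat C^{\mathsf T}$ and $\Pi_u=\hat BZ$ are idempotent. Moreover,
$$T_3\hat C=\hat C+G\hat BQ_0=Y(I+gQ_0),\qquad \hat B^{\mathsf T}T_2=\hat B^{\mathsf T}+Q_0\hat C^{\mathsf T}G=(I+Q_0g)Z.$$
Lemma 1 applies with $\mathcal W=\operatorname{im}\hat C$, $\mathcal Z=\operatorname{im}\hat B$ and $\eta=1$, and (3) bounds $1/\varepsilon$.

The rows of $Y$ and the columns of $Z$ have norm $O(m^{-1/2})$. We may therefore take all weights equal and of size $\Theta(1/m)$. With $L=K_\star$, the quantities (4) are bounded and $\nu\le2m^{c_1}$. Apply Theorem 1 with $\delta=1/m$. ∎

## 4 Prescribed Patterns Beyond Quadratic Invariance

We now fix $S$. For a single worst-case direction, the linear equations can be solved on a spanning tree.

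**Lemma 2.** Let $S$ be connected, and let $b\in\mathbb R^m$ and $c\in\mathbb R^p$ have no zero entries. There are $\delta_1,C_1>0$ with the following property. Let $y,u$ be stable columns and $x,v$ stable rows with
$$\|y-c\|\le\delta_1,\qquad\|x-b^{\mathsf T}\|\le\delta_1,\qquad xu=vy.$$
Then some stable $\Delta\in\mathrm{Sparse}(S)$ satisfies $\Delta y=u$, $x\Delta=v$ and $\|\Delta\|\le C_1(\|u\|+\|v\|)$.

*Proof.* Support $\Delta$ on a spanning tree rooted at sensor $p$. Keep the equations $\Delta y=u$ and the first $p-1$ equations of $x\Delta=v$. There is one unknown for each edge and one equation for each vertex other than the root.

For $(x,y)=(b^{\mathsf T},c)$, ordering the vertices from the leaves makes the system triangular with nonzero diagonal. For small $\delta_1$, it therefore has a stable inverse of bounded norm. The residual $x\Delta-v$ vanishes except possibly in its last entry, and $(x\Delta-v)y=xu-vy=0$. Since $y_p\ne0$, the residual is zero. ∎

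### 4.1 A transport criterion

Any plant with a single unstable pole $a>0$ and no imaginary poles can be written as
$$G=G_u+G_s,\qquad G_u=\frac{2a}{\gamma_0}\,\frac{cb^{\mathsf T}}{s-a},\qquad\|b\|=\|c\|=1,\tag{5}$$
with $\gamma_0>0$ and $G_s$ stable and strictly proper. The numbers $b_i^2$ and $c_j^2$ are the shares of the actuators and sensors in the controllability and observability of the pole. Consider the condition
$$\sum_{i\in I}b_i^2\le\sum_{j\in S(I)}c_j^2\qquad\text{for every set $I$ of actuators.}\tag{6}$$
By the supply–demand theorem [19], (6) holds exactly when there is a *transport plan*: a nonnegative matrix $\pi$ supported on $S$, with row sums $b_i^2$ and column sums $c_j^2$. One max-flow computation decides this.

We say that (6) holds *strictly* if $b$ and $c$ have no zero entries, $S$ has no zero column, and the inequality is strict for every nonempty proper $I$.

**Theorem 2.** For robust stabilization of (5), we have $\gamma_\star=\gamma_0$, and the following hold.

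1. For every $G_s$, if $S$ is lossless then (6) holds.
2. If $G_s=0$ and (6) holds, then $\mathrm{Sparse}(S)$ contains a static optimal controller.
3. If (6) holds strictly, there is $\delta_2=\delta_2(S,b,c)>0$ such that $\mathrm{Sparse}(S)$ contains an optimal controller whenever $\gamma_0\|G_s\|\le\delta_2$.

*Proof.* Put $\phi=(s-a)/(s+a)$. A stable $Q$ lies in $\mathcal Q(G)$ exactly when
$$b^{\mathsf T}Q(a)=0,\qquad Q(a)c=0,\qquad b^{\mathsf T}Qc=\phi h\ \text{ with } h(a)=-\gamma_0.\tag{7}$$
Hence $\|Q\|\ge\|h\|\ge\gamma_0$. Conversely, let $R$ be stable with $Rc=0$, $b^{\mathsf T}R=0$ and $\|R\|\le\gamma_0$, and put $K'=-\gamma_0bc^{\mathsf T}+R$. Then
$$K'(I-G_uK')^{-1}=-\gamma_0\phi\,bc^{\mathsf T}+R\tag{8}$$
satisfies (7) and has norm $\gamma_0$. So $\gamma_\star=\gamma_0$.

*Part 1.* Take stabilizing $K_n\in\mathrm{Sparse}(S)$ such that $Q_n=f(K_n)$ has $\|Q_n\|\to\gamma_0$. A subsequence converges locally uniformly in the open right half-plane to an analytic $Q$ bounded by $\gamma_0$. By (7) and the maximum principle, $b^{\mathsf T}Qc=-\gamma_0\phi$.

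For large real $s$, $G(s)$ is small. Thus $Q(s)(I+G(s)Q(s))^{-1}=\lim_nK_n(s)$ is supported on $S$. Let $s\to+\infty$ along a sequence on which $Q(s)$ converges, and call the limit $-\gamma_0M$. Then $M$ is supported on $S$, $\|M\|\le1$ and $b^{\mathsf T}Mc=1$. It follows that $Mc=b$, and so
$$\|b_I\|=\|M_{I,S(I)}c_{S(I)}\|\le\|c_{S(I)}\|.$$

*Part 2.* Given a transport plan, put
$$M_{ij}=\frac{\pi_{ij}}{b_ic_j}\ \text{ if }\pi_{ij}>0,\qquad M_{ij}=0\ \text{ otherwise}.\tag{9}$$
Then $Mc=b$ and $b^{\mathsf T}M=c^{\mathsf T}$. For real unit vectors $x$ and $y$,
$$x^{\mathsf T}My\le1-\tfrac12\sum_{\pi_{ij}>0}\pi_{ij}\Big(\frac{x_i}{b_i}-\frac{y_j}{c_j}\Big)^2.\tag{10}$$
So $\|M\|\le1$, and $K=-\gamma_0M$ is optimal by (8).

*Part 3.* Strictness implies that $S$ is connected. Otherwise, adding the inequalities for one component and for its complement would give $1<1$. It also gives a plan that is positive on every link: place a small mass on each link, and note that the remaining marginals still satisfy (6). For this plan, (10) shows that $x^{\mathsf T}My=1$ only if $x=\pm b$. Hence
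$$\sigma:=\|M-bc^{\mathsf T}\|<1.$$

Put $H=\gamma_0G_s$, $y=c-Hb$ and $x=b^{\mathsf T}-c^{\mathsf T}H$. Since $xb=c^{\mathsf T}y$, Lemma 2 applies with $u=b-My$ and $v=c^{\mathsf T}-xM$ when $\|H\|$ is small. It gives a stable $\tilde M\in\mathrm{Sparse}(S)$ with
$$\tilde My=b,\qquad x\tilde M=c^{\mathsf T},\qquad\|\tilde M-M\|=O(\|H\|).$$
Let $K=-\gamma_0\tilde M$. The matrix
$$K'=K(I-G_sK)^{-1}=-\gamma_0\tilde M(I+H\tilde M)^{-1}$$
is stable for small $\|H\|$. From $(I+H\tilde M)y=c$ and $x(I+\tilde MH)=b^{\mathsf T}$ we get $K'c=-\gamma_0b$ and $b^{\mathsf T}K'=-\gamma_0c^{\mathsf T}$. So $R=K'+\gamma_0bc^{\mathsf T}$ satisfies $Rc=0$ and $b^{\mathsf T}R=0$. Its norm is at most $\gamma_0(\sigma+O(\|H\|))$, which is at most $\gamma_0$ for small $\|H\|$. Since $f(K)=K'(I-G_uK')^{-1}$, (8) shows that $K$ is optimal. All constants depend only on $S$, $b$ and $c$. ∎

**Remark 1 (Onset of instability).** Fix the residue and any stable part, of any order, and let $a\downarrow0$. Then $\gamma_0\to0$, so the smallness condition of Part 3 eventually holds. Apart from the cases where it holds without being strict, (6) thus decides losslessness just after a real pole has become unstable.

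**Remark 2 (Communication radius).** Place the actuators and sensors in a metric space, and allow all links up to a given length. For $G_s=0$, the smallest lossless length is the $\infty$-Wasserstein distance between the distributions $(b_i^2)$ and $(c_j^2)$. For every $G_s$, this distance is a lower bound.

### 4.2 Connectivity is the threshold

We return to general objectives. The following definition describes problems whose optimum is certified by a pair of finite-energy signals on which the control acts. Schmidt pairs in the Nehari problem are the standard source of such signals [11], [17].

**Definition 2 (Nondegenerate problem).** A problem is *nondegenerate* if $P_{12}$ has full column normal rank, $P_{21}$ has full row normal rank, and there are an optimal $K_\star$ and real rational unit vectors $w,z\in L_2$ such that
$$\langle z,f(K)w\rangle=\gamma_\star\quad\text{for every stabilizing }K,$$
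and neither $u=K_\star(I-GK_\star)^{-1}P_{21}w$ nor $x=z^\sim P_{12}(I-K_\star G)^{-1}$ vanishes identically.

**Theorem 3.** Let $S$ have no zero row or column.

1. Suppose that $S$ is disconnected. For every nondegenerate problem and almost every orthogonal $U\in\mathbb R^{m\times m}$, replacing $(B,D_z)$ by $(BU,D_zU)$ gives a problem with $\gamma_S>\gamma_\star$.
2. Suppose that $S$ is connected. For all $n\ge1$, $q\ge m$ and $r\ge p$, there is a nonempty open set of state-space data of order $n$ on which the problem is nondegenerate and $\mathrm{Sparse}(S)$ contains an optimal controller.

In particular, $S$ is lossless on a nonempty open set of nondegenerate problems if and only if it is connected.

*Proof of Part 1.* Let $E_I$ and $E_J$ be the coordinate projections onto the actuators and the sensors of one component. Then $E_I\ne0,I$, and $E_IK=KE_J$ for all $K\in\mathrm{Sparse}(S)$.

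The rotation does not change $\gamma_\star$. If the rotated problem has $\gamma_S=\gamma_\star$, the original plant has stabilizing controllers $K_n$ with $\|f(K_n)\|\to\gamma_\star$ and $UE_IU^{\mathsf T}K_n=K_nE_J$. Define
$$y_n=(I-GK_n)^{-1}P_{21}w,\quad u_n=K_ny_n,\quad x_n=z^\sim P_{12}(I-K_nG)^{-1},\quad v_n=x_nK_n,$$
and define $y,u,x,v$ in the same way from $K_\star$. Then
$$x_nUE_IU^{\mathsf T}u_n=v_nE_Jy_n.\tag{11}$$

By Definition 2,
$$\|f(K_n)w-\gamma_\star z\|_2^2\le\|f(K_n)\|^2-\gamma_\star^2\to0,$$
and likewise $z^\sim f(K_n)\to\gamma_\star w^\sim$. For $K_\star$ both relations are equalities. Hence $P_{12}(u_n-u)\to0$ and $(v_n-v)P_{21}\to0$ in $L_2$. By the rank assumptions, $u_n\to u$ and $v_n\to v$ almost everywhere along a subsequence. Also $y_n-y=G(u_n-u)$ and $x_n-x=(v_n-v)G$. So (11) holds for $x,u,v,y$, as an identity of rational functions.

Evaluate this identity at a real point where all four are finite and $x,u\ne0$. It prescribes the value of
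$$\operatorname{tr}(\Sigma\,UE_IU^{\mathsf T}),\qquad\Sigma=\tfrac12(ux+x^{\mathsf T}u^{\mathsf T}).$$
Since $m\ge2$, the matrix $\Sigma$ has the two distinct eigenvalues $\frac12(xu\pm\|x\|\|u\|)$. Taking the columns of $U$ to be eigenvectors of $\Sigma$, in different orders and with suitable signs, shows that the trace is nonconstant on each component of the orthogonal group. It is real analytic in $U$, so each of its level sets has measure zero. ∎

Part 2 is proved in Appendix A.4. There all the plant matrices, including the cost and disturbance matrices, are allowed to vary.

**Remark 3.** A connected pattern has at least $N-1$ links. So, for nondegenerate problems in generic actuator coordinates, a lossless pattern that uses every actuator and sensor has at least $N-1$ links. In this sense the dependence on $N$ in Corollaries 2 and 3 is optimal up to logarithmic factors.

## 5 Examples

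All three examples concern robust stabilization of (5). If $G$ has no zero entry, the QI patterns are the rectangles $I\times J$. On such a pattern $Q$ is also supported on $I\times J$, and (7) gives
$$\|f(K)\|\ge\frac{\gamma_0}{\|b_I\|\,\|c_J\|}.\tag{12}$$

**Example 1 (Three links).** Let $G_s=0$, $b=(3,4)^{\mathsf T}/5$ and $c=(4,3)^{\mathsf T}/5$, and let $S$ be lower triangular. This pattern is not QI, and (6) holds strictly. Formula (9) gives the globally optimal controller
$$K=-\gamma_0\begin{bmatrix}3/4&0\\7/16&3/4\end{bmatrix}.$$
By (12), every QI subset costs at least $1.25\gamma_0$. So does the default SI restriction of [4], with $T=S$ and $\Gamma=I$: it requires both $Q$ and $GQ$ to be lower triangular, which confines $Q$ to its first column. The upper triangular pattern violates (6), so it is not lossless for any $G_s$.

**Example 2 (A large network).** Fix $a$ and $\gamma_0$, and let $m=p$ grow. Let $b$ and $c$ have nonzero entries of size $O(m^{-1/2})$. Let $G_s$ have polynomial order and bounded row and column sums as in Corollary 3, and assume $\gamma_0\|c^{\mathsf T}G_sb\|\le1/2$. The norm of $G_s$ itself need not be small.

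The optimal compressed controller is $\kappa=-\gamma_0/(1-\gamma_0c^{\mathsf T}G_sb)$, which is stable with norm at most $2\gamma_0$. The closed-loop maps are $I+QG$, $I+GQ$ and $G+GQG$ with $Q=-\gamma_0\phi\,bc^{\mathsf T}$, and they are bounded uniformly in $m$. By Corollary 3, with high probability a random pattern with $O(\log^2m)$ links at each actuator and sensor attains $\gamma_0$ exactly. By (12), every QI subset of that pattern loses a factor of order at least $m/\log^2m$.

**Example 3 (The hypotheses are needed).** Let $b,c$ be unit vectors without zero entries, and let
$$G=\frac{s-1}{(s-2)(s+1)}\,cb^{\mathsf T}.$$
Here $a=2$ and $\gamma_0=12$. By (7), an optimal $Q$ has $b^{\mathsf T}Qc=-12\phi$, which has modulus $\gamma_0$ on the imaginary axis. So $Q$ has the form (8), and every optimal controller is
$$K=-12\,\frac{s+1}{s-7}\,bc^{\mathsf T}+R$$
with $R$ stable. No entry of $K$ can vanish. Thus neither the stability of $\kappa$ in Corollary 3 nor the smallness of $G_s$ in Theorem 2 can be dropped.

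## 6 Conclusions

For the $\mathcal H_\infty$ norm, the agreement between sparse and centralized optima seen in [4] can hold on open sets of dense, non-QI problems. Among nondegenerate problems and patterns that use every actuator and sensor, this happens exactly for connected patterns. With one slowly unstable real pole, a transport condition identifies the lossless patterns for robust stabilization, up to borderline cases. Under the hypotheses of Theorem 1, with bounded parameters and polynomial orders, a nearly linear number of links suffices.

These results certify optimality only when sparsity costs nothing. They do not give the value of $\gamma_S$ when it exceeds $\gamma_\star$. An exact counterpart of (6) for several unstable poles also remains open.

## Appendix

### A.1 Proof of Theorem 1

For a stable $m\times p$ matrix $X$, put
$$|X|=\max_{i,j}\frac{\|X_{ij}\|}{\sqrt{\alpha_i\beta_j}},\qquad \mathcal TX=X-(I-\Pi_u)X(I-\Pi_y).$$
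The map $\mathcal T$ is idempotent. Given $d_0\ge1$, let $\rho_{ij}=\min\{1,d_0(\alpha_i+\beta_j)\}$. The random map $\mathcal R$ acts independently on the entries: it divides entry $(i,j)$ by $\rho_{ij}$ with probability $\rho_{ij}$, and sets it to zero otherwise. We use two lemmas, proved in A.2 and A.3.

**Lemma A1.** For every Hurwitz polynomial $D$ of degree $n_D$, there is a set $\mathcal F$ of $(n_D+1)^2$ points on the extended imaginary axis such that
$$\sup_\omega\|F(j\omega)\|\le2\max_{s\in\mathcal F}\|F(s)\|$$
for every proper rational matrix $F$ with denominator $D$.

**Lemma A2.** Let $0<\theta\le1/2$. Fix a frequency and a stable $X$ with $|X|\le1$. With probability at least $1-(N+6mp)e^{-d_0\theta^2/75}$, at that frequency,
$$\|\mathcal RX-X\|\le\tfrac\theta2\sqrt\Lambda,\qquad |(\mathcal T(\mathcal RX-X))_{hl}|\le\tfrac\theta2\sqrt{\alpha_h\beta_l}\quad\text{for all }h,l.$$

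Choose
$$\theta=\min\Big\{\frac12,\frac{\varepsilon}{4\chi\sqrt\Lambda\,\ell}\Big\},\qquad t=\lceil\log_2(2mp)\rceil,$$
with $\theta=1/2$ if $\chi\ell=0$. Then $mp\,\theta^t\le1/2$. Let $\mathcal R_1,\dots,\mathcal R_t$ be independent copies of $\mathcal R$. Starting from $X_0=X$, define
$$X_k=\mathcal T(X_{k-1}-\mathcal R_kX_{k-1}),\qquad k=1,\dots,t,$$
and
$$\mathcal KX=\sum_{k=1}^t\mathcal R_kX_{k-1},\qquad\mathcal DX=\sum_{k=1}^t(\mathcal R_kX_{k-1}-X_{k-1}),\qquad\mathcal AX=X_t.$$
These three maps are linear over $\mathcal{RH}_\infty$. Since $\mathcal TX_k=X_k$ for $k\ge1$, summation gives
$$\mathcal T\mathcal KX=\mathcal TX-\mathcal AX,\qquad (I-\mathcal T)(\mathcal KX-X)=(I-\mathcal T)\mathcal DX.\tag{13}$$

*The good event.* Call $L$ and the $mp$ matrices $E_{ij}=\sqrt{\alpha_i\beta_j}\,e_ie_j^{\mathsf T}$ the *test matrices*. Let $D_0$ be the common denominator of degree $\nu$. Whatever the samples, all iterates of test matrices have denominator $D_0^{2t+1}$. Lemma A1 therefore supplies one deterministic set $\mathcal F$ for all of them.

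The matrix $X_{k-1}$ is independent of $\mathcal R_k$. We apply Lemma A2, conditionally on the earlier rounds, for each test matrix, round and point of $\mathcal F$. The total failure probability is at most
$$(mp+1)\,t\,((2t+1)\nu+1)^2\,(N+6mp)\,e^{-d_0\theta^2/75}.$$
This is at most $\delta$ for $d_0=C\theta^{-2}\log(N(\nu+1)/\delta)$, with $C$ a large absolute constant. Outside the failure event, Lemma A1 gives, for every test matrix and round,
$$|X_k|\le\theta|X_{k-1}|,\qquad\|\mathcal R_kX_{k-1}-X_{k-1}\|\le\theta\sqrt\Lambda\,|X_{k-1}|.$$
Hence test matrices satisfy
$$|\mathcal AX|\le\theta^t|X|,\qquad\|\mathcal DX\|\le2\theta\sqrt\Lambda\,|X|.\tag{14}$$
Any stable $X$ is a combination of the $E_{ij}$ with stable coefficients of norm at most $|X|$. So every stable $X$ satisfies
$$|\mathcal AX|\le\tfrac12|X|,\qquad\|\mathcal DX\|\le2mp\,\theta\sqrt\Lambda\,|X|.\tag{15}$$

*The exact solution.* In the basis $E_{ij}$, the map $\mathcal A$ is a stable matrix of size $mp$ whose entries have norm at most $\theta^t$. Its row sums are thus at most $1/2$ throughout the closed right half-plane, including infinity. So $I-\mathcal A$ has a stable rational inverse. Put
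$$X=(I-\mathcal A)^{-1}L,\qquad X'=X-L=\mathcal AX,\qquad\Delta=\mathcal KX-L.$$
Then $\mathcal TX'=X'$. From $X'=\mathcal AL+\mathcal AX'$, (14) and (15) we get $|X'|\le2\theta^t\ell$.

The first identity in (13) gives $\mathcal T\Delta=\mathcal TX'-X'=0$. The second then gives
$$\Delta=(I-\Pi_u)(\mathcal DX)(I-\Pi_y).$$
Therefore $\Pi_u\Delta=0$, $\Delta\Pi_y=0$, and
$$\|\Delta\|\le\chi(\|\mathcal DL\|+\|\mathcal DX'\|)\le2\chi\theta\sqrt\Lambda\,\ell\,(1+2mp\,\theta^t)\le\varepsilon.$$
By Definition 1, $K_\star+\Delta=(K_\star-L)+\mathcal KX$ is optimal. It is supported on $S_0$ and the sampled links.

Each link is sampled in some round with probability at most $\min\{1,td_0(\alpha_i+\beta_j)\}$, independently of the other links. For large $C_0$ we have $d\ge td_0$, so the samples can be coupled to lie inside $S$. Finally, $\sum_{i,j}d(\alpha_i+\beta_j)\le d\Lambda N$. ∎

### A.2 Proof of Lemma A1

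We use the standard argument with Fekete points. By applying linear functionals, it suffices to treat scalar $F$ with complex coefficients. Put $k=n_D+2$. Then $F^k$ lies in the space of proper functions with denominator $D^k$, whose dimension is $kn_D+1=(n_D+1)^2$.

Choose that many points on the extended axis so as to maximize the modulus of the evaluation determinant of a basis. By Cramer's rule, the corresponding Lagrange functions are bounded by one. Hence
$$\sup|F|^k\le(n_D+1)^2\max_{\mathcal F}|F|^k\le2^k\max_{\mathcal F}|F|^k.\qquad∎$$

### A.3 Proof of Lemma A2

We use the matrix Bernstein inequality [20, Theorem 1.6]. Let $Z_k$ be independent, centered, complex $n_1\times n_2$ matrices of norm at most $R$. If both $\sum\mathbb EZ_kZ_k^*$ and $\sum\mathbb EZ_k^*Z_k$ have norm at most $V$, then
$$\Pr\Big(\Big\|\sum Z_k\Big\|\ge\tau\Big)\le(n_1+n_2)\exp\Big(-\frac{\tau^2/2}{V+R\tau/3}\Big).$$

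Write $E=\mathcal RX-X=\sum\zeta_{ij}X_{ij}e_ie_j^{\mathsf T}$, with independent centered $\zeta_{ij}$. Terms with $\rho_{ij}=1$ vanish. For the other terms, $\alpha_i+\beta_j\le1$, and both $|\zeta_{ij}|$ and $\mathbb E\zeta_{ij}^2$ are at most $1/(d_0(\alpha_i+\beta_j))$.

For $E$ itself we may take $R=1/d_0$ and $V=\Lambda/d_0$. Since $\Lambda\ge1$, the first bound of the lemma fails with probability at most $Ne^{-d_0\theta^2/9}$.

Next, $\mathcal TE=\Pi_uE+E\Pi_y-\Pi_uE\Pi_y$. Idempotence and the Cauchy–Schwarz inequality give
$$|(\Pi_u)_{hi}|\le\sqrt{\alpha_h\alpha_i},\qquad|(\Pi_y)_{jl}|\le\sqrt{\beta_j\beta_l}.$$
In the sum $(E\Pi_y)_{hl}=\sum_j\zeta_{hj}X_{hj}(\Pi_y)_{jl}$, each term is therefore at most $\sqrt{\alpha_h\beta_l}/d_0$ in modulus. The total variance is at most
$$\sum_j\frac{\alpha_h\beta_j|(\Pi_y)_{jl}|^2}{d_0(\alpha_h+\beta_j)}\le\frac{\alpha_h\beta_l}{d_0}.$$
The same two bounds hold for $(\Pi_uE)_{hl}$ by symmetry. They also hold for $(\Pi_uE\Pi_y)_{hl}$, because $\alpha_i\beta_j/(\alpha_i+\beta_j)\le1$ for all nonzero terms and $\sum_{i,j}|(\Pi_u)_{hi}|^2|(\Pi_y)_{jl}|^2\le\alpha_h\beta_l$.

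Each of these $3mp$ scalar sums thus exceeds $\frac\theta6\sqrt{\alpha_h\beta_l}$ in modulus with probability at most $2e^{-d_0\theta^2/75}$. A union bound completes the proof. ∎

### A.4 Proof of Theorem 3, Part 2

*The base plant.* Let $b_i^2$ and $c_j^2$ be the vertex degrees of $S$ divided by the number of links. Since $S$ is connected, (6) holds strictly. Take $M$ and $\sigma<1$ as in the proof of Theorem 2, Part 3. The base plant has
$$G=G_u,\qquad P_{11}=0,\qquad P_{12}=\begin{bmatrix}I\\0\end{bmatrix},\qquad P_{21}=\begin{bmatrix}I&0\end{bmatrix},$$
with $n-1$ further stable states that are coupled to nothing. We show that all state-space data close enough to these have the required properties. Limits below are taken as the data tend to the base data.

The static controller $K_0=-\gamma_0M$ stabilizes all nearby plants, and its closed-loop maps $T_1,\dots,T_4$ depend continuously on the data. At the base, omitting zero blocks,
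$$T_2=I+(\phi-1)bb^{\mathsf T},\qquad T_3=I+(\phi-1)cc^{\mathsf T},\qquad T_1=T_2K_0.$$
There $T_2$ and $T_3^\sim$ are isometric on the axis, and all singular values of $T_1$ after the first are at most $\sigma\gamma_0$.

*A worst-case pair.* Near the base, multiplication by $T_2$ and by $T_3^\sim$ is bounded below. Hence the orthogonal projections $P_{\mathcal Z}$ and $P_{\mathcal W}$ in $L_2$ onto
$$\mathcal Z=(T_2H_2)^\perp,\qquad\mathcal W=(T_3^\sim H_2^\perp)^\perp=\{w:T_3w\in H_2\}$$
depend continuously on the data in operator norm. So does $\mathcal H=P_{\mathcal Z}T_1P_{\mathcal W}$.

At the base, $\mathcal W$ is spanned by $H_2$, the padded coordinates and $w_0=\sqrt{2a}\,c/(s-a)$. The operator $\mathcal H$ annihilates the first two and maps $w_0$ to $\gamma_0z_0$, where $z_0=-\sqrt{2a}\,b/(s+a)$. It therefore has rank one. For nearby data, $\mathcal H$ has a simple isolated largest singular value $\gamma\to\gamma_0$, with unit singular vectors $w\to w_0$ in $\mathcal W$ and $z\to z_0$ in $\mathcal Z$.

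For stable $Q$ we have $T_2QT_3w\in T_2H_2$. Since $K_0$ is stable, Section 2.3 gives
$$\langle z,f(K)w\rangle=\gamma\quad\text{for every stabilizing }K.\tag{16}$$
In particular $\gamma_\star\ge\gamma$.

The singular vector equations say that
$$T_1w+T_2\tilde u=\gamma z,\qquad z^\sim T_1+\tilde vT_3=\gamma w^\sim\tag{17}$$
for a column $\tilde u$ and a row $\tilde v$ in $H_2$. Put $\tilde y=T_3w$ and $\tilde x=z^\sim T_2$, which also lie in $H_2$. With $\psi=\sqrt{2a}/(s+a)$, we have in $L_2$
$$(\tilde u,\tilde v,\tilde y,\tilde x)\to(0,\,0,\,\psi c,\,\psi b^{\mathsf T}).$$

*Rationality and uniform convergence.* At each frequency,
$$\begin{bmatrix}\gamma I&-T_1&-T_2\\-T_1^\sim&\gamma I&0\\T_2^\sim&0&0\end{bmatrix}\begin{bmatrix}z\\w\\\tilde u\end{bmatrix}=\begin{bmatrix}0\\T_3^\sim\tilde v^\sim\\\tilde x^\sim\end{bmatrix}.\tag{18}$$
At the base, this matrix is invertible on the extended axis. Indeed, for a vector in its kernel, $T_2^\sim z=0$ implies $T_1^\sim z=0$. This gives $w=0$ and $\gamma z=T_2\tilde u$, so that $z=0$ and $\tilde u=0$.

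Consequently, near the base, $(\tilde u,\tilde y)=\Psi h$ with $h=(\tilde v^\sim,\tilde x^\sim)\in H_2^\perp$. Here $\Psi$ has a realization $(A_\Psi,B_\Psi,C_\Psi,D_\Psi)$ that depends continuously on the data, and $A_\Psi$ has no imaginary eigenvalues. Let $P_s$ be its stable spectral projection. Since $(\tilde u,\tilde y)\in H_2$, it equals the $H_2$ part of $\Psi h$:
$$(\tilde u,\tilde y)=C_\Psi(sI-A_\Psi)^{-1}\int_0^\infty e^{A_\Psi\tau}P_sB_\Psi\,h(-\tau)\,d\tau,$$
where $h$ is read in the time domain. The integral depends continuously on the data and on $h\in L_2$. So $\tilde u/\psi$ and $\tilde y/\psi$ are stable rational vectors, and they converge in $\mathcal H_\infty$ to $0$ and $c$.

The transposed argument shows that $\tilde v/\psi$ and $\tilde x/\psi$ are stable and rational, and converge in $\mathcal H_\infty$ to $0$ and $b^{\mathsf T}$. By (18), $w$ and $z$ are rational too.

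*The sparse controller.* From (17),
$$\tilde x\tilde u-\tilde v\tilde y=\gamma(z^\sim z-w^\sim w).$$
The left side is stable and strictly proper, and the right side is even in $s$. Hence both vanish.

We can therefore apply Lemma 2 to $(\tilde y+T_4\tilde u)/\psi$, $\tilde u/\psi$, $(\tilde x+\tilde vT_4)/\psi$ and $\tilde v/\psi$. It gives a stable $\Delta\in\mathrm{Sparse}(S)$ with $\|\Delta\|\to0$ and
$$\Delta(\tilde y+T_4\tilde u)=\tilde u,\qquad(\tilde x+\tilde vT_4)\Delta=\tilde v.$$
For $Q=\Delta(I-T_4\Delta)^{-1}$, these equations read $Q\tilde y=\tilde u$ and $\tilde xQ=\tilde v$. By (1) and (17), the sparse stabilizing controller $K=K_0+\Delta$ satisfies
$$f(K)w=\gamma z,\qquad z^\sim f(K)=\gamma w^\sim.$$
So $\gamma$ is a singular value of $f(K)$ at almost every frequency. All singular values of $f(K)$ after the first are at most $\sigma\gamma_0+o(1)<\gamma$, uniformly in frequency. Hence $\|f(K)\|=\gamma$, and (16) shows that $K$ is optimal.

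Finally, $D_z$ and $H_y$ have full rank near the base. With $K_\star=K$, the signals of Definition 2 are $u=K(\tilde y+T_4\tilde u)$ and $x=\tilde x+\tilde vT_4$. They tend to $-\gamma_0\psi b$ and $\psi b^{\mathsf T}$, so the problem is nondegenerate. ∎
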